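# Memory Requirements of Recursive Learning for Feedforward Neural Networks: Threshold and Optimality Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the memory needed to learn a one-hidden-layer network with $m$ inputs and $n$ weights in one pass over uniformly distributed patterns. There is a threshold at $nm$ bits, the size of a window of $n$ patterns. Below it, every algorithm has constant worst-case error, even with unlimited computation, noise-free outputs and any polynomial number of patterns. Above it, the best error attainable with $M$ bits and noise variance $\sigma^2$ is $\sigma^2nm/M$. The threshold is attained by the sliding-window estimator of Alessandri, Maggiore and Sanguineti, and the optimal error by a simple variant of it.

## 1. Introduction

Recursive training algorithms differ in what they keep of the past. Back-propagation (BP) keeps the $n$ weights. The extended Kalman filter (EKF) also keeps an $n\times n$ covariance matrix [1]. To avoid this cost, Alessandri, Maggiore and Sanguineti [2] proposed the algorithm WEST, which keeps one estimate and a window of the last $N+1$ patterns. They proved local error bounds under a rank assumption, which led them to require $N\gg n$. Local bounds for mini-batches have been obtained more recently in [3]. These results leave open whether a long window is really needed, and whether a better summary of the past could replace it.

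Lower bounds on the memory of learning algorithms were obtained by Raz [4, 5] and extended by Garg, Raz and Tal [6]. For linear regression, see [7, 8]. The method of [6] requires that partial knowledge of the unknown function be almost useless for prediction. A one-hidden-layer network is a sum, however, and the $O(m)$ bits describing one term already give a noticeable correlation with the output. A direct application therefore gives bounds of order $m^2$, which do not grow with the number of units. The bounds of Brown, Bun and Smith [9] grow with the size of the model, but decay as the inverse of the number of patterns. For parities observed with a small bias $\varepsilon$, the bound $m^2/\varepsilon^2$ conjectured in [10] has recently been proved in [11, 12]. There, the gain over $m^2$ comes from a noise much stronger than the signal.

In this paper we show that a network with $\nu$ hidden units requires about $\nu m^2\approx nm$ bits *even without noise*, and we find the best accuracy attainable with any larger memory. The idea is that a network can supply its own noise. We arrange the units in groups of geometrically increasing amplitude. An algorithm with too little memory cannot tell the weakest group from random noise. This apparent noise hides the second group, the two together hide the third, and so on.

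The groups are made of periodic ridge functions, which were used for statistical-query lower bounds in [13]. The choice of amplitudes is analogous to superposition coding [14]. Section 2 states the results and Section 3 compares the algorithms. The proofs are in the appendices.

## 2. The learning problem and the algorithm

We consider the networks
$$\gamma(w,u)=c_0+\sum_{j=1}^{\nu}c_j\tanh(a_j^Tu+b_j),\qquad u\in U=[-1,1]^m .$$
The vector $w$ collects the $n=\nu(m+2)+1$ weights and belongs to $W=[-B,B]^n$. The data are
$$y_t=\gamma(w,u_t)+\eta_t,\qquad t=1,\dots,T, \tag{1}$$
where the inputs are independent and uniform on $U$. Given $\sigma\in(0,1]$, we consider two output models.

- **(R)** The outputs are noise-free and written with precision $\sigma$, i.e., $y_t=\sigma\lfloor\gamma(w,u_t)/\sigma\rfloor$. This is a special case of the bounded noise considered in [2].
- **(G)** The $\eta_t$ are independent $\mathcal N(0,\sigma^2)$ variables, independent of the inputs.

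An *algorithm with memory* $M\ge1$ updates a state $v_t\in\{0,1\}^M$ by
$$v_t=\Phi_t(v_{t-1},u_t,y_t)$$
and returns a function $h:U\to\mathbb R$ determined by $v_T$. All these maps are arbitrary measurable maps, and may depend on a random seed that is not charged to the memory. The function $h$ need not be a network. We let
$$e(h,w)=\mathbb E_u\min\{1,(h(u)-\gamma(w,u))^2\},\qquad R(M,T)=\inf\ \sup_{w\in W}\ \mathbb E\,e(h,w),$$
where the infimum is over algorithms with memory $M$. Lower bounds on $R$ also hold for the ordinary mean squared error.

The letters $c,C$ denote positive absolute constants, which may change from line to line. The absolute constant $C_0$ is chosen last and sufficiently large.

**Assumption A.** The number $\Lambda$ satisfies $\Lambda\ge\max\{C_0,\ \ln(m\nu BMT/\sigma)\}$.

**Assumption B.** We have $m\ge C_0\Lambda$, $B\ge C_0\Lambda$ and $\nu\ge\Lambda^5$.

When $\nu,B,M,T,1/\sigma$ are polynomial in $m$, one can take $\Lambda=O(\log m)$. Our main result is the following.

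**Theorem 1.** *Let Assumptions A and B hold. If $M\le nm/\Lambda^5$, then $R(M,T)\ge c$, both under (R) and under (G).*

For example, let $\nu=B=m$ and let $1/\sigma$ be polynomial in $m$. The network has about $m^2$ weights, but learning it takes about $m^3$ bits. The choice $\Lambda=m^\delta$, with $0<\delta<1/5$, shows that $m^{3-5\delta}$ bits are insufficient for large $m$, even with $\exp(m^\delta/2)$ patterns. Some dependence on $T$ is unavoidable, since with enough patterns the candidate networks can be tested one at a time.

The networks in the proof have moderate weights: $\|a_j\|\le C\sqrt\Lambda$, $|b_j|\le C\Lambda$ and $|c_j|\le1$. Above the threshold, the memory continues to limit the accuracy.

**Theorem 2.** *Let Assumptions A and B hold. If $M\ge nm$, then under (G)*
$$R(M,T)\ \ge\ \frac{c}{\Lambda^2}\,\frac{\sigma^2nm}{M}.$$

We now turn to upper bounds. At each time $t>N$, WEST chooses $\hat w_t$ to minimize
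$$J_t(\hat w)=\mu\|\hat w-\hat w_{t-1}\|^2+\sum_{i=t-N}^{t}\big(y_i-\gamma(\hat w,u_i)\big)^2 . \tag{2}$$
The initial estimate is arbitrary. To count bits, we round the stored data to $C\Lambda$ bits per number and minimize over a grid in $W$ of the same precision.

We also consider *screened WEST*. During the first half of the data, this variant sets aside at most $C\Lambda n$ badly predicted patterns. It then uses them to restrict the set over which (2) is minimized. The rule is given in Appendix C.

**Theorem 3.** *Let Assumptions A and B hold, $1\le N<T$ and $0\le\mu\le\sigma^2/B^2$. The following bounds hold for every $w\in W$.*

*(i) WEST uses at most $C\Lambda(mN+n)$ bits. Its expected error is at most $C\Lambda n/N$ under (G). It is at most $C(\sigma^2+\Lambda n/N)$ under any noise with $|\eta_t|\le\sigma$, in particular under (R).*

*(ii) Screened WEST uses at most $C\Lambda m(N+\Lambda n)$ bits. Its expected error under (G) is at most $C\Lambda^2n(\sigma^2/N+1/T)$.*

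Part (i) shows that the threshold in Theorem 1 is correct up to a power of $\Lambda$. Taking $N=\lfloor cM/(m\Lambda)\rfloor$ in part (ii), we obtain the optimal error above the threshold.

**Corollary 1.** *Let Assumptions A and B hold, $M\ge C\Lambda^2nm$ and $T\ge M/(m\sigma^2)$. Then under (G)*
$$c\,\Lambda^{-2}\,\frac{\sigma^2nm}{M}\ \le\ R(M,T)\ \le\ C\,\Lambda^{3}\,\frac{\sigma^2nm}{M}.$$

## 3. Comparison of the algorithms and conclusions

The table applies these results when $m$ is large, the other sizes are polynomial in $m$, and each stored number has $O(\log m)$ bits. Powers of $\log m$ are omitted, also in the signs $\ll$ and $\gg$.

| type of training | stored numbers | worst-case error under (G) |
|---|---|---|
| BP, also with momentum and adaptive rates | $n$ | constant |
| WEST, $N\ll n$, any $\mu$ | $mN+n$ | constant |
| WEST, $N\gg n$, $\sigma=1$ | $mN$ | $n/N$, optimal |
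| screened WEST, $N\gg n$, $T\gg N/\sigma^2$ | $mN$ | $\sigma^2n/N$, optimal |
| EKF | $n^2$ | at least $\sigma^2/\nu$ |

The requirement $N\gg n$ was introduced in [2] to obtain a Jacobian matrix of full rank. Up to logarithmic factors, the memory it takes is necessary for every recursive algorithm. Moreover, no summary of the past is substantially better than a collection of patterns of the same size.

These conclusions concern one pass, worst-case networks and many inputs. They do not cover the two-input simulations of [2]. As in the first theorem of [2], the upper bounds assume global minimization of (2), and we make no claim about its running time. The powers of $\Lambda$ have not been optimized.

## Appendix A. Weak signals and bounded memory

We need to know that a weak signal cannot even be *detected* with small memory, for general likelihood ratios. The order $\kappa^2/\varepsilon^2$ below is the one obtained in [11, 12] for learning from noisy labels, and we claim no priority for it. We give a complete proof of the form that we use. The truncation and the moment potential follow [5, 6].

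Let $X$ be a finite set with the uniform probability measure, and let $\langle f,g\rangle=\mathbb E_xf(x)g(x)$. A *density* is a function $\varrho\ge0$ with $\langle\varrho,1\rangle=1$. Let $\mathcal D$ be the set of densities bounded by $e^\kappa$.

Let $Q$ be a probability law for an observation $z$. For $x\in X$, let $dP_x(z)=L_z(x)\,dQ(z)$ be probability laws with $|L_z(x)-1|\le\varepsilon\le1$. We call $z$ *bad for* $\varrho$ if $|\langle\varrho,L_z\rangle-1|>\tau$.

**Proposition 1.** *Suppose that $Q\{z\text{ is bad for }\varrho\}\le e^{-\kappa}$ for every $\varrho\in\mathcal D$, and that*
$$\kappa\ge10^7,\qquad e^{-\kappa/40}\le\tau\le\frac{\varepsilon^2}{\kappa T},\qquad M\le10^{-7}\frac{\kappa^2}{\varepsilon^2}.$$
*Consider a deterministic algorithm with memory $M$. Let $P_t$ be the law of $v_t$ when $x$ is uniform and the observations are drawn independently from $P_x$. Let $Q_t$ be its law when they are drawn independently from $Q$. Then $\mathrm{TV}(P_T,Q_T)\le T\tau$.*

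*Proof.* Set $d=\kappa/10$, $K=\lfloor10^{-5}\kappa/\varepsilon^2\rfloor\ge100$ and $p=5K/12$. The hypotheses imply
$$p\tau\le\frac1{4T},\qquad e^{-d}\le\tau^4,\qquad eTe^{-\kappa/2}\le e^{-\kappa/4}.$$
For a list $S$ of observations, let $E_S=\{x:\prod_{z\in S}L_z(x)^2>e^{d/2}\}$. Call a list *regular* if $E_S$ has measure at most $e^{-\kappa}$ for each of its sublists $S$ of length at most $K$. Regularity does not depend on the order, and it passes to sublists.

*Step 1: under any $P_x$, the list $(z_1,\dots,z_T)$ is regular with probability at least $1-4T^2e^{-\kappa}$.*

We combine projected multiplicative updates [15] with a compression argument [16]. For $1\le j\le T$, let $\lambda_j=\sqrt{2\kappa/j}/\varepsilon$. For ordered tuples $I$ of distinct indices, define $\varrho_{j,I}\in\mathcal D$ recursively. Start from $\varrho_{j,\emptyset}=1$. Let $\varrho_{j,(I,t)}$ minimize the relative entropy $D(\cdot\|\varrho')$ over $\mathcal D$, where $\varrho'$ is the density proportional to $\varrho_{j,I}\exp(\lambda_jL_{z_t})$.

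Since $\mathcal D$ is convex and closed, this projection does not increase $D(\varrho\|\cdot)$ for any $\varrho\in\mathcal D$ [17]. If $z_t$ is not bad for $\varrho_{j,I}$, Hoeffding's lemma therefore gives
$$D(\varrho\|\varrho_{j,(I,t)})\le D(\varrho\|\varrho_{j,I})-\lambda_j\langle\varrho,L_{z_t}-1\rangle+\lambda_j\tau+\lambda_j^2\varepsilon^2/2. \tag{3}$$

Consider the event that, for all $j$ and $I$, at most $|I|$ observations with indices outside $I$ are bad for $\varrho_{j,I}$. These observations are independent of $\varrho_{j,I}$, and $P_x\le2Q$. So the event fails with probability at most
$$T\sum_{i\ge0}T^i(2Te^{-\kappa})^{i+1}\le4T^2e^{-\kappa}.$$

On this event, every $\varrho\in\mathcal D$ and every sublist $S$ of length $j$ satisfy
$$\sum_{z\in S}\langle\varrho,L_z-1\rangle\le5\varepsilon\sqrt{\kappa j}+\tau j. \tag{4}$$
To see this, build $I$ by appending unused indices of $S$ that are not bad for the current $\varrho_{j,I}$, as long as possible. At most $|I|$ indices remain, hence at most $j/2$. By (3) and $D(\varrho\|1)\le\kappa$, the indices in $I$ contribute at most $\varepsilon\sqrt{2\kappa j}+\tau|I|$. Induction on $j$, applied to the remaining indices, proves (4), because $\sqrt2+5/\sqrt2<5$.

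Suppose that $j\le K$ and that $E_S$ has measure greater than $e^{-\kappa}$. The uniform density on $E_S$ then belongs to $\mathcal D$. By (4) and $\ln L\le L-1$, we get $d/2<10\varepsilon\sqrt{\kappa K}+2\tau K<\kappa/20$, a contradiction.

*Step 2: truncated posterior densities are rarely large.*

For $Q_t(v)>0$ and any list $S$, define by induction on $t$
$$\tilde f^S_{t,v}(x)=\mathbb E_Q\Big[\mathbf 1\{(z_1,\dots,z_t,S)\text{ regular}\}\,\mathbf 1\{x\notin A_{i,v_i}\ \forall i<t\}\prod_{i\le t}L_{z_i}(x)\ \Big|\ v_t=v\Big],$$
$$A_{t,v}=\{x:\tilde f^\emptyset_{t,v}(x)>e^d\},\qquad f^S_{t,v}=\tilde f^S_{t,v}\,\mathbf 1_{X\setminus A_{t,v}}.$$
Both functions can only decrease when $S$ is extended. Writing $Sz$ for the list $S$ followed by $z$, we have
$$\tilde f^S_{t+1,v}=\mathbb E_Q\big[f^{Sz_{t+1}}_{t,v_t}L_{z_{t+1}}\ \big|\ v_{t+1}=v\big]. \tag{5}$$
In particular, $f^S_{t,v}\le e^d$ and $\tilde f^S_{t,v}\le2e^d$. We claim that
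$$Q_t(v)\ge2^{-M}e^{-2d}\quad\Longrightarrow\quad A_{t,v}\text{ has measure at most }e^{-2d}. \tag{6}$$

Suppose that (6) fails at $(t^*,v^*)$, and let $g\le e^{2d}$ be the uniform density on $A_{t^*,v^*}$. Put $g_\emptyset=g$, $g_{Sz}=\min\{e^{4d},g_SL_z^2\}$ and
$$Y_t(j)=\sup_{|S|=j}\mathbb E_Q\max\{1,\langle\tilde f^S_{t,v_t},g_S\rangle\}^p,\qquad 0\le j\le K.$$
For a regular $S$ with $|S|\le K$ we have $\langle1,g_S\rangle\le e^{d/2}+e^{4d-\kappa}$. Hence
$$Y_0(j)\le(2e^{d/2})^p,\qquad Y_t(K)\le(2e^{5d})^p\le e^{\kappa K/4}. \tag{7}$$

Fix $t$, $v$ and $S$ with $|S|<K$. Dropping the subscripts $t,v$, let
$$\mathsf a=\max\{1,\langle\tilde f^S,g_S\rangle\},\quad \mathsf b_z=\max\{1,\langle\tilde f^{Sz},g_{Sz}\rangle\},\quad \mathsf c_z=\max\{1,\langle f^{Sz},g_SL_z\rangle\}.$$
We bound $\mathsf c_z$ in two ways.

First, $\mathsf c_z\le(1+\tau)\mathsf a$ outside a set of $Q$-measure at most $e^{-\kappa}$. If $\langle f^S,g_S\rangle\le1/2$, then $\mathsf c_z=1$. Otherwise the density proportional to $f^Sg_S$ is at most $2e^{5d}\le e^\kappa$, and the bound holds for every $z$ that is not bad for it.

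Second, $\mathsf c_z^2\le(1+\tau)\mathsf a\mathsf b_z$ for every $z$. If $Sz$ is not regular, then $f^{Sz}=0$. Otherwise we use $g_SL_z^2\le g_{Sz}+4e^{4d}\mathbf 1_{E_{Sz}}$ and the Cauchy–Schwarz inequality:
$$\langle f^{Sz},g_SL_z\rangle^2\le\langle f^{Sz},g_S\rangle\langle f^{Sz},g_SL_z^2\rangle\le\mathsf a(\mathsf b_z+4e^{-5d}).$$

On the exceptional set of the first bound, the second gives
$$\mathsf c_z^p\le2(\mathsf a\mathsf b_z)^{p/2}\le e^{\kappa/2}\mathsf a^p+e^{-\kappa/2}\mathsf b_z^p.$$
Integrate over $z$ and $v$, and apply Jensen's inequality to (5). Since $(1+\tau)^p+e^{-\kappa/2}\le1+1/T$, we obtain
$$Y_{t+1}(j)\le(1+1/T)\,Y_t(j)+e^{-\kappa/2}\,Y_t(j+1),\qquad j<K.$$
Thus $Y(j)=\max_{t\le T}Y_t(j)$ satisfies $Y(j)\le e(2e^{d/2})^p+e^{-\kappa/4}Y(j+1)$. With (7), this gives $Y(0)\le7(2e^{d/2})^p$.

On the other hand, the state $v^*$ alone gives $Y(0)\ge2^{-M}e^{-2d}e^{pd}$. Therefore
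$$M\ \ge\ pd/2-p\ln2-2d-\ln7\ \ge\ pd/4=\kappa K/96\ >\ 10^{-7}\kappa^2/\varepsilon^2.$$
This contradiction proves (6).

*Step 3: comparison of the two laws.*

Call a run *alive* at time $t$ if $(z_1,\dots,z_t)$ is regular and $x\notin A_{i,v_i}$ for all $i\le t$. In the first experiment, the density in $x$ of the event that the run is alive and $v_t=v$ is $Q_t(v)f^\emptyset_{t,v}$. By (6),
$$\sum_vQ_t(v)\langle\tilde f^\emptyset_{t,v},\mathbf 1_{A_{t,v}}\rangle\le2e^d(e^{-2d}+e^{-2d}).$$
With Step 1, the run stays alive except with probability $\delta=4T^2e^{-\kappa}+4Te^{-d}$.

For each $v$, either $\langle f^\emptyset_{t,v},1\rangle<e^{-d}$, or the normalization of $f^\emptyset_{t,v}$ belongs to $\mathcal D$. Hence
$$\sum_v\int\big|\mathbb E_P[\mathbf 1\{v_t=v\}(L_z(x)-1)]\big|\,dQ(z)\le\delta+e^{-d}+\tau+e^{-\kappa}\le2\tau.$$
This says that the law of $(v_t,z_{t+1})$ is within total variation $\tau$ of $P_t\otimes Q$. So $\mathrm{TV}(P_{t+1},Q_{t+1})\le\mathrm{TV}(P_t,Q_t)+\tau$. □

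## Appendix B. Proofs of Theorems 1 and 2

Let $X=\{-1,1\}^m$ and set
$$\kappa=\frac m{400},\qquad q=\frac{\kappa}{10\Lambda},\qquad\theta=\arcsin q^{-1/2},\qquad\tau=2e^{-10\Lambda},\qquad\varepsilon^2=\min\Big\{1,\frac{10^{-7}\kappa^2}{M}\Big\}.$$
By Assumptions A and B, we have $\theta\le\pi/4$, $\varepsilon^2\ge e^{-\Lambda}$ and $\kappa(T+1)\le e^\Lambda$. The numerical hypotheses of Proposition 1 thus hold with $T+1$ in place of $T$.

Below, $Z$ is standard normal, and $\omega,\omega_1,\omega_2,\dots$ are uniform on $[0,2\pi]$. These variables are independent and are drawn afresh for each pattern.

### B.1. Periodic ridge functions

**Lemma 1.** *Let $F$ be $2\pi$-periodic and $1$-Lipschitz, with mean zero. For every $\varrho\in\mathcal D$,*
$$\Big(\mathbb E_u\big|\mathbb E_x\,\varrho(x)F(\theta x^Tu)\big|^q\Big)^{1/q}\le2e^{-20\Lambda}.$$
*In particular, $|\mathbb E_x\varrho(x)F(\theta x^Tu)|>\tau$ with probability at most $e^{-\kappa}$.*

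*Proof.* We use Beckner's two-point inequality [18]. For $r\ge2$, $r'=r/(r-1)$, complex $a,b$ and a uniform sign $s$, it states that
$$\|a+i(r-1)^{-1/2}bs\|_r\le\|a+bs\|_{r'}. \tag{8}$$
Let $\mathcal K_\psi$ be the operator on functions of one sign with kernel $e^{i\psi xs}$. It maps $a+bx$ to $a\cos\psi+ibs\sin\psi$. Let $A(\psi)$ be its norm from $L^{q'}$ to $L^q$. Its norm from $L^1$ to $L^\infty$ is $1$, so $A\le1$. Also, $A$ is even and $\pi$-periodic.

Suppose that $\theta/2\le\psi\le\theta$. Then $\tan\psi\le(q-1)^{-1/2}$, and multiplying $b$ by a number in $[0,1]$ does not increase $\|a+bs\|_{q'}$. So (8) gives $A(\psi)^q\le\cos^q\psi\le e^{-1/8}$.

Suppose that $\theta\le\psi\le\pi/4$, and let $r=1/\sin^2\psi\in[2,q]$. By (8), the norm of $\mathcal K_\psi$ from $L^{r'}$ to $L^r$ is at most $\cos\psi$. Riesz–Thorin interpolation with the bound from $L^1$ to $L^\infty$ gives $A(\psi)^q\le\cos^r\psi\le e^{-1/2}$.

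The set $[\theta/2,\pi/4]+\pi\mathbb Z$ occupies at least one tenth of every interval $[0,\ell]$ with $\ell\ge\theta$. Hence, for $\rho$ uniform on $[0,1]$ and every integer $j\ne0$,
$$\mathbb E\,A(j\theta\rho)^q\le1-(1-e^{-1/8})/10\le e^{-1/100}.$$

Write $u_l=s_l\rho_l$, with independent signs $s_l$ and moduli $\rho_l$. Given the moduli, $e^{ij\theta x^Tu}$ is the kernel of $\bigotimes_l\mathcal K_{j\theta\rho_l}$. Since $q'\le q$, Minkowski's integral inequality bounds the norm of this product by the product of the norms. Moreover, $\|\varrho\|_{q'}^q\le\|\varrho\|_\infty\le e^\kappa$. It follows that
$$\mathbb E_u\big|\mathbb E_x\varrho(x)e^{ij\theta x^Tu}\big|^q\le e^{\kappa-m/100}\le e^{-20\Lambda q}.$$
By Parseval's identity and Cauchy–Schwarz, the moduli of the Fourier coefficients of $F$ sum to at most $\pi/\sqrt3<2$. This proves the first assertion. The second follows from Markov's inequality. □

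Let $\chi(t)=\frac12[\tanh t-\tanh(t-\pi)]$ and
$$\varphi(t)=\sum_{j\in\mathbb Z}(-1)^j\chi(t-j\pi).$$
Since $\chi>0$ and $\sum_j\chi(t-j\pi)=1$, we have $|\varphi|\le1$ and $\varphi(\pi/2)\ge2\tanh(\pi/2)-1>4/5$. The function $\varphi$ is odd and $2\pi$-periodic, and $|\varphi'(t)|\le\sum_j\operatorname{sech}^2(t-j\pi)\le2$.

The partial sum $\varphi_J$ over $-J\le j<J$ is a combination of $2J+1$ hyperbolic tangents, with coefficients of modulus at most $1$. By telescoping,
$$|\varphi(t)-\varphi_J(t)|\le2e^{-2(J\pi-|t|)}. \tag{9}$$

### B.2. Replacing hidden units by noise

For two random streams of $T+1$ patterns, let $\Delta$ be the supremum of the total variation distance between the laws of the final states, over deterministic algorithms with memory $M$. The distance $\Delta$ satisfies the triangle inequality and is at most the total variation distance between the streams. Put $\alpha=\varepsilon/(160\sqrt\Lambda)$.

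**Lemma 2.** *Let $0<a\le\alpha s$, and let $x\in X$ be uniform and fixed along the stream. The streams with outputs $a\varphi(\theta x^Tu)+sZ$ and $a\varphi(\omega)+sZ$ are at distance $\Delta\le e^{-8\Lambda}$.*

*Proof.* By scaling, assume $s=1$. Clip the outputs to $[-Y,Y]$, where $Y=1+5\sqrt\Lambda$. This alters each stream with probability at most $e^{-11\Lambda}$.

Let $p(y,t)$ be the density of the clipped variable $a\varphi(t)+Z$, with respect to Lebesgue measure plus unit masses at $\pm Y$. The normal hazard rate at $z\ge0$ is at most $z+1$. So at all $y\in[-Y,Y]$,
$$|\partial_t\ln p(y,t)|\le2a(Y+2)\le\varepsilon/10.$$
Let $\bar p(y)$ be the average of $p(y,t)$ over a period. Then $F_y(t)=p(y,t)/\bar p(y)-1$ has mean zero, is $1$-Lipschitz and is bounded in modulus by $\varepsilon$.

The likelihood ratio of one clipped pattern is $L_{(u,y)}(x)=1+F_y(\theta x^Tu)$. In the second stream $u$ and $y$ are independent, so Lemma 1 verifies the remaining hypothesis of Proposition 1. Thus $\Delta\le(T+1)\tau+2e^{-11\Lambda}\le e^{-8\Lambda}$. □

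In the rest of this appendix, the Gaussian noise has any standard deviation $\sigma_0\in[e^{-3\Lambda},1]$. Call amplitudes $a_1,\dots,a_k\in(0,1]$ *admissible* if, for each $i$, the variable
$$\sigma_0Z+\sum_{j<i}a_j\varphi(\omega_j) \tag{10}$$
is within total variation $e^{-9\Lambda}$ of some $s_iZ+\xi_i$, where $s_i\ge a_i/\alpha$ and $\xi_i$ is independent of $Z$.

**Lemma 3.** *There is an absolute constant $c_*>0$ with the following property. Let $a_1,\dots,a_k$ be admissible, with $k\le c_*\nu/\Lambda$ and $V=\sum a_j^2\ge e^{-2\Lambda}$. Then every algorithm with memory $M$ has expected error at least $c\min\{1,V\}$ for some $w\in W$ with $c_0=0$.*

*Proof.* Draw $x_1,\dots,x_k$ independently and uniformly from $X$, and let
$$\Gamma(u)=\sum_{j=1}^ka_j\varphi(\theta x_j^Tu).$$
We first bound the average error when the data come from $\Gamma$. By conditioning on the seed, we may assume that the algorithm is deterministic.

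*Hybrid streams.* For $0\le i\le k$, let $\mathcal H_i$ be the stream with outputs
$$\sigma_0Z+\sum_{j\le i}a_j\varphi(\omega_j)+\sum_{j>i}a_j\varphi(\theta x_j^Tu).$$
To compare $\mathcal H_{i-1}$ with $\mathcal H_i$, replace (10) by $s_iZ+\xi_i$ in both. This costs at most $e^{-8\Lambda}$ for each stream. Now condition on $x_{i+1},\dots,x_k$ and on all the values of $\xi_i$. Their contribution to $y_t$ is a fixed function of $t$ and $u_t$, which can be absorbed into $\Phi_t$ without using memory. Lemma 2 then applies. Summing over $i$ gives
$$\Delta(\mathcal H_0,\mathcal H_k)\le3ke^{-8\Lambda}\le3e^{-7\Lambda}. \tag{11}$$

*From detection to error.* Let $h$ be the function returned after $T$ patterns. On the next pattern $(u,y)$, store the sign $\operatorname{sgn}h(u)\cdot\operatorname{sgn}(y+Z')$. Here $Z'\sim\mathcal N(0,1-\sigma_0^2)$ is independent, and $\operatorname{sgn}0=1$.

Under $\mathcal H_k$ this sign has mean zero, by symmetry. Under $\mathcal H_0$ its mean is $\mathbb E[\operatorname{sgn}h(u)\,G(\Gamma(u))]$, where $G(t)=\mathbb E\operatorname{sgn}(t+Z)$. The function $G$ is odd and increasing, and
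$$\tfrac12\min\{1,|t|\}\le|G(t)|\le\min\{1,|t|\}.$$
Where $h$ and $\Gamma$ have different signs, $|h-\Gamma|\ge|\Gamma|$. So (11) yields
$$\mathbb E\min\{1,|h-\Gamma|\}\ge\mathbb E\big[|G(\Gamma)|\,\mathbf 1\{\operatorname{sgn}h\ne\operatorname{sgn}\Gamma\}\big]\ge\tfrac14\mathbb E\min\{1,|\Gamma|\}-3e^{-7\Lambda}.$$

Given $u$, the terms of $\Gamma$ are independent and symmetric. Hence $\mathbb E\Gamma^4\le3V^2$ and $\mathbb E\Gamma^2=V\,\mathbb E\varphi(\theta x^Tu)^2$. Lemma 1, with $\varrho=1$ and $F=(\varphi^2-\mathbb E\varphi(\omega)^2)/4$, shows that $\mathbb E\Gamma^2\ge cV$. By the Paley–Zygmund inequality, $\mathbb E\min\{1,|\Gamma|\}\ge c\min\{1,\sqrt V\}$. Since $V\ge e^{-2\Lambda}$, we conclude that
$$\mathbb E\min\{1,(h-\Gamma)^2\}\ge c\min\{1,V\}. \tag{12}$$

*Realization by a network.* We have $\theta^2m\le C\Lambda$. By Hoeffding's inequality, for each $x$ we have $|\theta x^Tu|\le C\Lambda$ except with probability $e^{-15\Lambda}$. By (9), there is $J\le C\Lambda$ such that $|\varphi-\varphi_J|\le e^{-15\Lambda}$ on this range.

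Replacing $\varphi$ by $\varphi_J$ in $\Gamma$ gives a network with $k(2J+1)$ units, which is at most $\nu$ if $c_*$ is small. Its weights belong to $W$, and $c_0=0$. It differs from $\Gamma$ by at most $e^{-14\Lambda}$ outside a set of inputs of probability at most $e^{-14\Lambda}$. Since $\sigma_0\ge e^{-3\Lambda}$, the two streams are within total variation $2e^{-10\Lambda}$. The expected error changes by at most $3e^{-10\Lambda}$, so (12) persists with a smaller $c$. □

*Proof of Theorem 2.* Take $\sigma_0=\sigma$, $k=\lfloor c_*\nu/\Lambda\rfloor$ and $a_j=\alpha\sigma$ for all $j$. These amplitudes are admissible with $s_i=\sigma$. Since $M\ge nm\ge m^2$,
$$V=k\alpha^2\sigma^2\ge c\,\frac{\sigma^2nm}{\Lambda^2M}\ge e^{-2\Lambda}.$$
As $\sigma^2nm/(\Lambda^2M)\le1$, Lemma 3 gives the result. □

### B.3. Amplifying the noise

The next lemma shows that the terms already replaced by noise contain a Gaussian component. That component can hide larger terms.

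**Lemma 4.** *There is an integer $k_0$ with $4/\alpha^2\le k_0\le C\Lambda^{3/2}/\alpha^2$ such that $\alpha\sum_{j\le k_0}\varphi(\omega_j)$ is within total variation $e^{-12\Lambda}$ of $\sqrt3Z+\xi$, for some $\xi$ independent of $Z$.*

*Proof.* The function $\varphi$ is $2$-Lipschitz and takes every value in $[-4/5,4/5]$. So on this interval the law of $\varphi(\omega)$ dominates $1/(4\pi)$ times Lebesgue measure.

Let $s=1/(7\sqrt\Lambda)$, and let $\mathcal N'$ be $\mathcal N(0,s^2)$ conditioned on the interval. The law $\mathcal N'$ has density at most $1/s$, and is within total variation $2e^{-15\Lambda}$ of $\mathcal N(0,s^2)$. We can thus generate $\varphi(\omega)$ by drawing from $\mathcal N'$ with probability $\beta=s/(4\pi)$, and from another fixed law otherwise.

Choose $k_0=\lceil C\Lambda^{3/2}/\alpha^2\rceil\le e^{2\Lambda}$, with $C\ge4$ so large that $k_0\beta\ge104\Lambda$ and $\alpha^2s^2k_0\beta/2\ge3$. By the Chernoff bound, at least $k_1=\lceil k_0\beta/2\rceil$ of the $k_0$ draws come from $\mathcal N'$, except with probability $e^{-13\Lambda}$.

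Conditionally on this event, the first $k_1$ such draws are independent with law $\mathcal N'$, and are independent of the sum of all the other draws. Replacing them by exact normal variables costs at most $2k_0e^{-15\Lambda}$. After multiplication by $\alpha$, their sum is normal with variance at least $3$. Any excess variance is included in $\xi$. □

*Proof of Theorem 1.* Let $H=\lfloor\log_2(1/\sigma_0)\rfloor+1\le5\Lambda$. Take $H$ consecutive groups of $k_0$ amplitudes, where those of group $l=0,\dots,H-1$ are all equal to $\alpha2^l\sigma_0$.

Let $i$ belong to group $l$, and apply Lemma 4 to each earlier group. Up to total variation $He^{-12\Lambda}\le e^{-9\Lambda}$, the variable (10) contains an independent normal summand of variance
$$\sigma_0^2\Big(1+3\sum_{j<l}4^j\Big)=4^l\sigma_0^2.$$
So the amplitudes are admissible, with $s_i=2^l\sigma_0$. The last group has $2^l\sigma_0>1/2$, and therefore $V\ge k_0\alpha^2/4\ge1$.

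The hypotheses $M\le nm/\Lambda^5$ and $\nu\ge\Lambda^5$ give $\varepsilon^{-2}\le C\max\{1,M/m^2\}\le C\nu/\Lambda^5$. The number of amplitudes is then
$$Hk_0\le C\Lambda^{7/2}\varepsilon^{-2}\le C\nu\Lambda^{-3/2}\le c_*\nu/\Lambda.$$
By Lemma 3, every algorithm has expected error at least $c$ on some network with $c_0=0$. Taking $\sigma_0=\sigma$ proves the theorem under (G).

Now consider an algorithm for (R). We turn it into an algorithm with the same memory for Gaussian noise of level $\sigma_0=e^{-3\Lambda}$. Draw $b$ uniformly from $[0,\sigma]$ as part of the seed. Feed the outputs $\sigma\lfloor(y_t+b)/\sigma\rfloor$ to the given algorithm, and subtract $b$ from the function it returns.

For a network with $c_0=0$, these outputs coincide with the (R) outputs of the same network with $c_0=b$, unless the noise moves some value across a rounding boundary. As $b$ is uniform, this has probability at most $T\sigma_0/\sigma\le e^{-2\Lambda}$. Hence $R(M,T)\ge c-e^{-2\Lambda}\ge c/2$ under (R). □

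## Appendix C. Proof of Theorem 3

*Rounding.* The Lipschitz constant of $\gamma$ on $W\times U$ is at most $e^{C\Lambda}$. With $C\Lambda$ bits per number, rounding therefore changes $\gamma$ and each output by at most $e^{-10\Lambda}$. The grid of weights has at most $e^{\ell}$ points, where $\ell=Cn\Lambda$. We mark rounded quantities by $\sharp$.

Let $r=4\sigma\sqrt\Lambda$. Except with probability $2e^{-7\Lambda}$, all the $|\eta_t|$ are at most $r$. We work on this event. The outputs are then bounded by $e^{2\Lambda}$, and rounding changes the sum in (2) by at most $\sigma^2$. The memory bound in (i) is immediate.

*Least squares.* Let $\hat w$ minimize the rounded cost at time $T$ over any subset of the grid that contains $w^\sharp$. Put $D(u)=\gamma(\hat w,u)-\gamma(w,u)$. The first term of (2) is at most $4\mu nB^2\le4n\sigma^2$. Comparison with $w^\sharp$ thus gives
$$\sum D(u_i)^2\le2\sum\eta_iD(u_i)+Cn\sigma^2,$$
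where the sums are over the last window.

If $|\eta_t|\le\sigma$ for all $t$, Cauchy–Schwarz gives $\sum D(u_i)^2\le C\sigma^2(N+n)$. Under (G), a union bound over the grid gives $\sum\eta_iD(u_i)\le2\sigma\big(\ell\sum D(u_i)^2\big)^{1/2}$, except with probability $e^{-\ell}$. In that case $\sum D(u_i)^2\le C\sigma^2\ell$.

For any fixed $b>0$, the multiplicative Chernoff bound and a union bound over the grid give, except with probability $e^{-\ell}$,
$$(N+1)\,\mathbb E_u\min\{b^2,D(u)^2\}\le2\sum D(u_i)^2+16b^2\ell. \tag{13}$$
Taking $b=1$ proves (i). Here and below, the failure probabilities are absorbed in the bounds, because $1/T\ge e^{-\Lambda}$.

*Screening.* We may assume $T\ge16\ell$, since otherwise the error bound in (ii) is trivial and screening can be skipped. The rule is a form of the halving algorithm [19]. Keep a buffer of rounded patterns, initially empty. Let $\mathcal V$ be the set of grid points that fit every buffered pattern to within $2r$. Let $h_0(u)$ be a median of the values $\gamma(w',u^\sharp)$, $w'\in\mathcal V$. A new pattern is buffered if $|h_0(u_t)-y_t^\sharp|>2r$.

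Each insertion removes at least half of $\mathcal V$, while $w^\sharp$ always remains. So there are at most $2\ell$ insertions, which gives the memory bound in (ii). If $\mathcal V$ becomes empty or an output overflows, which happens only outside our event, the algorithm returns zero.

Screening stops once $T_0=\lfloor T/(8\ell)\rfloor$ consecutive patterns have not been buffered. This happens by time $T/2$. Put $\beta=5\Lambda/T_0\le C\Lambda^2n/T$. From then on, (2) is minimized over
$$W'=\big\{w'\text{ in the grid}:\ \mathbb P_u\big(|\gamma(w',u)-h_0(u)|>5r\big)\le\beta\big\},$$
or over the whole grid if $W'$ is empty. The set $W'$ is determined by the buffer and takes no further memory.

During screening, a pattern with $|h_0(u_t)-\gamma(w,u_t)|>4r$ is always buffered. Hence, except with probability $(2\ell+1)e^{-\beta T_0}\le e^{-2\Lambda}$, the final $h_0$ satisfies
$$\mathbb P_u\big(|h_0(u)-\gamma(w,u)|>4r\big)\le\beta.$$
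Then $w^\sharp\in W'$, and $|D|\le9r$ outside a set of inputs of probability $2\beta$. Applying (13) with $b=9r$, we find that the error is at most
$$\frac{C(\sigma^2+r^2)\,\ell}{N}+2\beta\ \le\ C\Lambda^2n\Big(\frac{\sigma^2}{N}+\frac1T\Big).\qquad\square$$
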